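\documentclass[prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the copy--dynamics trade-off for learning ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When ground states are expensive to prepare, evolution under their Hamiltonian can take the place of additional copies.
Wada and Yoshioka determined the optimal rate of this exchange in copy-scarce regimes, for estimating many observables and for tomography, and attained it with protocols that give the copies back.
Here we prove their upper and lower bounds by short, elementary arguments.
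The lower bounds follow from the norm of the final state at complex values of the unknown parameters.
The readout needs only a moment bound on one vector in place of matrix concentration.
Tomography reduces to this readout as a black box, without unbiased estimators or random-matrix theory.
The proofs also give slightly more: the readout time no longer depends on the intrinsic rank, and well below the threshold the success probability is exponentially small.
\end{abstract}

\maketitle

\section{Introduction}

A ground state that took a long time to prepare is usually destroyed by its first measurement.
Access to the Hamiltonian changes this.
Protective measurement~\cite{AV}, state restoration~\cite{FGH} and catalytic tomography~\cite{CK} all extract an expectation value from one copy of a gapped ground state and leave that copy available.
How much evolution time is needed when there are $P$ copies and many quantities to learn?

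Wada and Yoshioka~\cite{WY} answered this question.
They showed that learning the computational-basis distribution of a $d$-dimensional ground state to $\ell_1$ error $\omega$, with gap $\Delta$ and elapsed Hamiltonian time $T$, requires
\begin{equation}\label{eq:sd}
  \frac{P\omega^2}{d}+\frac{P\omega\Delta T}{d}\gtrsim1 .
\end{equation}
From this static--dynamic inequality they obtained lower bounds for multi-observable estimation and for tomography.
They matched both, in copy-scarce regimes and up to logarithms, with protocols that return all copies.

Their proof, the only one we know, has three substantial parts.
The inequality comes from an adversary argument that follows overlaps between neighboring inputs through the protocol.
The readout combines a matrix concentration inequality, quantum signal processing and a mean-square analysis of robust phase estimation.
Tomography needs a second, nearly unbiased readout with nearly independent errors, followed by a norm bound for random matrices.

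In this work we prove the same theorems from three observations.
First, the final state of any protocol is an entire function of the parameters of the Hamiltonian, and the two terms of Eq.~\eqref{eq:sd} measure the two ways in which its norm can grow.
Second, a random signed sum of the observables only has to be small on the ground state, which is much easier to show than a bound on its operator norm.
Third, a pure state $\rho$ is determined by one vector $\rho\ket{\phi}$, and a suitable $\ket{\phi}$ can be found by qubit tomography alone.
The bounds on Hamiltonian time use nothing beyond textbook inequalities.
We quote one standard circuit construction, which is needed only when the observables are black boxes.

\section{Main results}

\subsection{Setup}

Let $H$ be an unknown $d$-dimensional Hamiltonian with a unique ground state $\ket{\psi}$.
Its gap $\Delta$ and a bound on $\|H\|$ are known.
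A protocol receives $\ket{\psi}^{\otimes P}$ and may evolve the $P$ registers in parallel under $\pm H$, with controls.
All operations independent of $H$ are free, and the cost $T$ is the total duration of the parallel evolutions.
This is the model of Ref.~\cite{WY}; Methods~\ref{sec:model} gives the details.

For Hermitian $O_1,\dots,O_M$ of norm at most one, we write $\mu_j=\bra{\psi}O_j\ket{\psi}$.
We let $\Gamma>0$ be any known number with
\begin{equation}
  \Big\|\sum_{j=1}^M O_j^2\Big\|\le\Gamma^2\le M .
\end{equation}
We say that a protocol solves a task \emph{$\delta$-catalytically} if, with probability at least $1-\delta$ over the measurement record, the answer is correct and the conditional state of the $P$ registers is within trace distance $\delta$ of $\ket{\psi}^{\otimes P}$.
Error parameters lie in $(0,1)$.
Theorems~\ref{thm:readout}--\ref{thm:tom} below are numbered as in Ref.~\cite{WY}.

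\subsection{Static--dynamic inequality by analytic continuation}

We hide $m=\lfloor d/2\rfloor$ signs in a perturbation of size $\cO(\omega)$ of a known state, and multiply the perturbation by a complex number of modulus $5$.
The copies are then no longer normalized, and their joint norm is at most $e^{\cO(P\omega^2)}$.
The evolution is no longer unitary, and it increases the norm by at most $e^{\cO(P\omega\Delta T)}$.
An entire function that grows slowly is dominated by its terms of low degree, and these span too few dimensions to identify the signs.
The resulting bound on the success probability is
\begin{equation}\label{eq:converse}
  p\le0.64^{\,m}\exp\!\big(10^4P\omega^2+600P\omega\Delta T\big).
\end{equation}
Setting $p=2/3$ gives Eq.~\eqref{eq:sd}.
The formal statement is Theorem~\ref{thm:sd}.

This argument is a form of the polynomial method~\cite{BBC}, combined with the dimension counting of Refs.~\cite{FGGS,Nayak}.
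Related lower bounds for unitary estimation handle small perturbations by simulating fractional queries~\cite{HKOT}, and homogeneous Taylor expansions on a sign cube appear within an adversary argument in Ref.~\cite{Processes}.

\subsection{Parallel catalytic readout}

\begin{thm}[Parallel catalytic readout]\label{thm:readout}
For every $P\ge1$, all of $\mu_1,\dots,\mu_M$ can be estimated to additive error $\varepsilon$, $\delta$-catalytically, in elapsed Hamiltonian time
\begin{equation}\label{eq:readout}
  \cO\!\left[\frac1\Delta\left(\frac{\Gamma}{P\varepsilon}+1\right)\log^4\frac{2MP}{\varepsilon\delta}\right].
\end{equation}
The protocol runs on $P$ devices that hold one copy each, share $\tO(M)$ GHZ states in advance, and afterwards communicate only classically.
Each device makes $\tO(M/(P\varepsilon)+1)$ queries to a controlled block encoding of each $O_j$.
Here $\tO$ hides powers of $\log(2MP/\varepsilon\delta)$.
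\end{thm}

The bound in Ref.~\cite{WY} also depends logarithmically on the intrinsic rank of $\sum_jO_j^2$.
For $N$-qubit Pauli observables this contributes a factor of up to $\sqrt N$, which is absent from Eq.~\eqref{eq:readout}.

We keep the architecture of Ref.~\cite{WY}: GHZ probes~\cite{GLM} control a signed sum of the observables~\cite{Huggins,ACGN}, which is filtered in energy~\cite{CK}.
The simplification is that we require only a short phase kick, accurate on $\ket{\psi}$ and on average over the signs.
Matrix concentration and the set of exceptional control strings then disappear.
A truncated Taylor series~\cite{BCCKS} implements the kick, and Kitaev's doubling argument~\cite{Kitaev} decodes the phases.

\subsection{Copy--dynamics trade-off}

\subsubsection{Multi-observable estimation}

\begin{thm}[Lower bound for observables]\label{thm:lower}
Let $d,M\ge2$ and $\varepsilon\le1/200$.
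There are $M$ commuting observables of norm at most one such that any protocol estimating all their ground-state expectation values to error $\varepsilon$, with probability at least $2/3$, needs worst-case time
\begin{equation}
  T=\Omega\!\left(\frac1{P\Delta}\min\left\{\frac1{\varepsilon^2},\frac{\sqrt M}{\varepsilon},\frac{\sqrt d}{\varepsilon}\right\}\big[1-CP\varepsilon^2\big]_+\right).
\end{equation}
Here $C$ is a universal constant, $[x]_+=\max\{x,0\}$, and the copies may be consumed.
\end{thm}

Theorems~\ref{thm:readout} and~\ref{thm:lower} match up to logarithms when $M\le d$, $\varepsilon\lesssim M^{-1/2}$ and $P\lesssim\sqrt M/\varepsilon$.

\subsubsection{Full ground-state reconstruction}

\begin{thm}[Ground-state tomography]\label{thm:tom}
For every $P\ge1$ and $d\ge2$, a classical description of $\ket{\psi}\!\bra{\psi}$ with trace-distance error $\eta$ can be obtained $\delta$-catalytically in elapsed Hamiltonian time
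\begin{equation}\label{eq:tomup}
  \tO\!\left[\frac1\Delta\left(\frac{d}{P\eta}+1\right)\right].
\end{equation}
The $P$ devices need only $\tO(d)$ shared GHZ states and classical communication, and $\tO$ hides powers of $\log(dP/\eta\delta)$.
Conversely, for $\eta\le1/200$, any protocol that succeeds with probability at least $2/3$, even by consuming the copies, needs worst-case time
\begin{equation}\label{eq:tomlow}
  T=\Omega\!\left(\frac{d}{P\Delta\eta}\left[1-C\frac{P\eta^2}{d}\right]_+\right).
\end{equation}
\end{thm}

Reference~\cite{WY}, following Ref.~\cite{ACGN}, estimates all $d^2$ matrix entries and must then show that their errors largely cancel.
We estimate only $\cO(d)$ numbers and allow their errors to be adversarial.
Merging basis vectors in pairs produces a vector $\ket{\phi}$ with constant overlap with $\ket{\psi}$, and one estimate of $\ket{\psi}\!\braket{\psi|\phi}$ finishes the task.
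Assembling a pure state along a binary tree is an idea from copy-based tomography~\cite{ZPD,GGHSS}.
Its analysis is short here because the tree only has to reach constant overlap.
Unlike the protocol of Ref.~\cite{WY}, ours uses $\lceil\log_2d\rceil$ rounds of classical feed-forward, which the model permits.

\section{Outlook}

The regimes left open in Ref.~\cite{WY}, namely low precision and the $1/\Delta$ plateau at large $P$, remain open.
Lemma~\ref{lem:count} applies to any analytically parametrized family, so it may help in testing other hard instances.
We have not optimized constants or powers of logarithms, and we make no claim about the numerical benchmarks of Ref.~\cite{WY}.
It would be useful to recompute them without the rank factor.

\section{Methods}

\subsection{Access model}\label{sec:model}

After all measurements are deferred, a protocol prepares
\begin{equation}\label{eq:protocol}
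  \ket{\Phi}=U_Le^{-it_LK_L}\cdots U_1e^{-it_1K_1}U_0\ket{\psi}^{\otimes P}\ket0,
  \qquad K_\ell=\sum_{a=1}^P\pm\,C_{\ell,a}\otimes H^{(a)},
\end{equation}
and measures it.
The unitaries $U_\ell$ and the measurement are independent of $H$, and $H^{(a)}$ acts on register $a$.
Each $C_{\ell,a}$ is $0$, the identity, or $\ket1\!\bra1$ on an ancilla qubit assigned to register $a$.
The elapsed time is $T=\sum_\ell|t_\ell|$.

For the upper bounds, one number controls both accuracy and return.
Let $\Pi$ project onto the states in which the $P$ registers equal $\ket{\psi}^{\otimes P}$ and the measurement record gives a correct answer.
We call $\|(\bm1-\Pi)\ket{\Phi}\|$ the \emph{leakage}.
A protocol with leakage at most $\delta^2$ is $\delta$-catalytic.
Indeed, by Markov's inequality, the conditional expectation of $\bm1-\Pi$ given the record is at most $\delta^2$ with probability at least $1-\delta^2$.
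For such a record the answer is correct and the infidelity with $\ket{\psi}^{\otimes P}$ is at most $\delta^2$, so the trace distance is at most $\delta$.

\subsection{Proofs of the lower bounds}

\begin{lem}[Growth bounds success]\label{lem:count}
Let $\Phi$ be an entire function from $\mathbb C^m$ to a finite-dimensional Hilbert space, let $z$ be uniform in $\{\pm1\}^m$, and let $R>1$.
Suppose that $\|\Phi(wz)\|^2\le\Lambda$ for all $z$ and all complex $w$ with $|w|=R$.
If operators $E_z\ge0$ satisfy $\E_zE_z\le\beta\bm1$, then
\begin{equation}
  \E_z\bra{\Phi(z)}E_z\ket{\Phi(z)}\le\beta\Lambda\,(1-R^{-2})^{-m}.
\end{equation}
\end{lem}

\begin{proof}
Write $\Phi=\sum_{n\ge0}\Phi_n$, with $\Phi_n$ a homogeneous polynomial of degree $n$.
Let $Q_n$ project onto the span of its $\binom{m+n-1}{n}$ vector coefficients, so that $\|E_z^{1/2}\Phi_n(z)\|\le\sqrt{\tr[E_zQ_n]}\,\|\Phi_n(z)\|$.
Parseval's identity on the circle $|w|=R$ gives $\sum_nR^{2n}\|\Phi_n(z)\|^2\le\Lambda$.
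By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}
  \|E_z^{1/2}\Phi(z)\|^2\le\Lambda\sum_nR^{-2n}\tr[E_zQ_n].
\end{equation}
The average over $z$ is at most $\beta\Lambda\sum_n\binom{m+n-1}{n}R^{-2n}=\beta\Lambda(1-R^{-2})^{-m}$.
\end{proof}

As in Refs.~\cite{vA,WY}, we encode each sign as a bias between two outcomes.

\begin{thm}[Static--dynamic inequality]\label{thm:sd}
Let $m$ be an integer with $1\le m\le d/2$, and let $\omega\le1/100$.
There are $d$-dimensional Hamiltonians $H(z)$, $z\in\{\pm1\}^m$, with norm and gap $\Delta$, whose unique ground states have computational-basis distributions $q_z$ supported on $\{1,\dots,2m\}$, and for which the following holds.
If a protocol outputs $\hat q$ with $\|\hat q-q_z\|_1\le\omega$ with probability $p$, on average over $z$, then Eq.~\eqref{eq:converse} holds.
In particular, $p\ge2/3$ implies
\begin{equation}\label{eq:sdm}
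  P\omega^2+P\omega\Delta T\ge cm,\qquad c=4\times10^{-6}.
\end{equation}
\end{thm}

\begin{proof}
Choose $\theta\in(0,\pi/4)$ with $\sin2\theta=20\omega$, and put $\alpha=\sin\theta\le20\omega\le1/5$.
For $x\in\mathbb C^m$ define
\begin{equation}
  v(x)=\frac1{\sqrt{2m}}\sum_{j=1}^m\Big[(\cos\theta+\alpha x_j)\ket j+(\cos\theta-\alpha x_j)\ket{j+m}\Big],
  \qquad H(x)=-\Delta\,v(x)v(x)^{\mathsf T}.
\end{equation}
For a sign vector $z$, the vector $v(z)$ is real and normalized.
It is therefore the unique ground state of $H(z)$, with gap $\Delta$.
Its probabilities at $j$ and $j+m$ are $(1\pm20\omega z_j)/2m$.
Substituting $v(x)$ and $H(x)$ into Eq.~\eqref{eq:protocol} defines an entire function $\Phi(x)$.
We apply Lemma~\ref{lem:count} with $R=5$.

\emph{Growth.}
For $|w|=5$, the vector $v(wz)-v(0)$ has norm $5\alpha$ and is orthogonal to $v(0)$.
Hence
\begin{equation}
  \|v(wz)\|^2\le1+25\alpha^2,\qquad\|H(wz)-H(0)\|\le(10\alpha+25\alpha^2)\Delta\le15\alpha\Delta.
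\end{equation}
Since $H(0)$ is Hermitian, each $K_\ell$ is within $15P\alpha\Delta$ of a Hermitian operator.
Along $\dot\varphi=\mp iK_\ell\varphi$ we thus have $\frac{d}{dt}\|\varphi\|^2\le30P\alpha\Delta\|\varphi\|^2$.
It follows that
\begin{equation}
  \|\Phi(wz)\|^2\le e^{25P\alpha^2+30P\alpha\Delta T}\le\Lambda:=e^{10^4P\omega^2+600P\omega\Delta T}.
\end{equation}

\emph{Guessing.}
Let $E_z$ be the POVM element of the event $\|\hat q-q_z\|_1\le\omega$.
Each sign in which $z$ and $z'$ differ contributes $40\omega/m$ to $\|q_z-q_{z'}\|_1$.
The inputs for which a fixed $\hat q$ is correct therefore lie in a Hamming ball of radius $m/20$.
This ball has at most $2^{h_2(1/20)m}\le1.22^m$ points, where $h_2$ is the binary entropy.
Hence $\E_zE_z\le0.61^m\bm1$.

The lemma now gives Eq.~\eqref{eq:converse}, because $0.61\cdot25/24<0.64$.
Equation~\eqref{eq:sdm} follows from $m\ln(1/0.64)-\ln(3/2)\ge0.04m$.
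\end{proof}

The two reductions below are those of Ref.~\cite{WY}; the first goes back to Ref.~\cite{vA}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=2m\ge2$ be the largest power of two not exceeding $\min\{d,M,(100\varepsilon)^{-2}\}$.
Let $F$ be the $n\times n$ Hadamard matrix with entries $\pm1$.
Take $O_i=\sum_{j\le n}F_{ij}\ket j\!\bra j$ for $i\le n$, and $O_i=0$ otherwise.
The first $n$ expectation values form the vector $\mu=Fq_z$.
Since $F/\sqrt n$ is orthogonal, an $\varepsilon$-accurate estimate $\hat\mu$ gives $\hat q=F^{-1}\hat\mu$ with
\begin{equation}
  \|\hat q-q_z\|_1\le\sqrt n\,\|\hat q-q_z\|_2=\|\hat\mu-\mu\|_2\le\sqrt n\,\varepsilon .
\end{equation}
Equation~\eqref{eq:sdm} with $\omega=\sqrt n\,\varepsilon$ yields $T\ge\frac{\sqrt n}{P\Delta\varepsilon}(c/2-P\varepsilon^2)$, which is the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tom}]
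The diagonal of an $\eta$-accurate density matrix estimates $q_z$ to $\ell_1$ error $2\eta$.
Equation~\eqref{eq:sdm} with $\omega=2\eta$ and $m=\lfloor d/2\rfloor$ gives Eq.~\eqref{eq:tomlow}.
\end{proof}

\subsection{Joint phase kickback}

Let $s$ be uniform in $\{\pm1\}^M$, and put $A_s=\sum_js_jO_j$.
We abbreviate $\bra{\psi}X\ket{\psi}$ to $\langle X\rangle$, so that $\langle A_s\rangle=s\cdot\mu$.
The next bound is of noncommutative Khintchine type, and its proof is the familiar splitting into creation and annihilation operators (cf.\ Refs.~\cite{HP,Buchholz}).

\begin{lem}[Moments on one vector]\label{lem:moment}
For every integer $k\ge1$, we have $\E_s\langle A_s^{2k}\rangle\le(4k\Gamma^2)^k$.
\end{lem}

\begin{proof}
Expand a vector-valued function as $f(s)=\sum_{S\subseteq\{1,\dots,M\}}f_S\prod_{j\in S}s_j$, with norm $\|f\|^2=\E_s\|f(s)\|^2=\sum_S\|f_S\|^2$.
Multiplication by $A_s$ equals $D+D^\dagger$, where $(Df)_S=\sum_{j\in S}O_jf_{S\setminus\{j\}}$.
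If $f$ has degree less than $k$, Cauchy--Schwarz gives
\begin{equation}
  \|Df\|^2\le k\sum_S\sum_j\|O_jf_S\|^2\le k\Gamma^2\|f\|^2 .
\end{equation}
The same bound holds for $D^\dagger f$, because $D^\dagger f$ also has degree less than $k$ and $\|D^\dagger f\|^2\le\|f\|\,\|DD^\dagger f\|$.
Multiplying the constant function $\ket{\psi}$ by $A_s$ a total of $k$ times therefore gives a function of norm at most $(2\sqrt k\,\Gamma)^k$.
\end{proof}

A unitary $W$ \emph{block-encodes} $X$ if $\bra0W\ket0=X$, where $\ket0$ is a state of ancillas.
Products are block-encoded by using separate ancillas for each factor.
An average $\sum_ip_iX_i$ is block-encoded by preparing $\sum_i\sqrt{p_i}\ket i$, applying the $i$th encoding, and undoing the preparation.

\begin{lem}[Phase kick]\label{lem:kick}
Let $k\ge2$ be an integer and $0<\tau\le1/(10\Gamma\sqrt k)$.
In Hamiltonian time $\cO(k^2/\Delta)$, one device can apply a unitary $\sum_s\ket s\!\bra s\otimes V_s$ with
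\begin{equation}\label{eq:kick}
  \E_s\big\|V_s\ket0\ket{\psi}-e^{i\tau s\cdot\mu}\ket0\ket{\psi}\big\|^2\le68\cdot2^{-k}.
\end{equation}
It makes $\cO(k^2(M\tau+1)\log(M\tau+2))$ queries to each $O_j$.
\end{lem}

\begin{proof}
All operations are controlled on $s$.
Put $\lambda=\ln2$ and $Y_s=\tau A_s/\lambda$.

\emph{Truncation.}
Let $B_s=g(Y_s)$, where $g$ is any real function with $|g|\le1$ and $|g(y)-y|\le2^{-k}$ for $|y|\le1/2$.
For example, $g$ may clip its argument to $[-1,1]$.
The contraction $B_s$ does not depend on $H$, so a block encoding of it costs no Hamiltonian time.
For all $y$ we have $|g(y)-y|\le2^{-k}+2(2y)^{2k}$.
Lemma~\ref{lem:moment} therefore gives
\begin{equation}\label{eq:clip}
  \E_s|\langle B_s-Y_s\rangle|\le2^{-k}+2\big(16k\Gamma^2\tau^2/\lambda^2\big)^k\le3\cdot2^{-k}.
\end{equation}

\emph{Filtering.}
Put $h=\pi/(2\|H\|)$, using the known bound for $\|H\|$, and $N_0=\lceil2\pi/(h\Delta)\rceil$.
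Let $t$ be the sum of $k$ independent uniform elements of $\{0,h,\dots,(N_0-1)h\}$, so that $t\le2\pi k/\Delta$.
Every excitation energy $\nu\in[\Delta,2\|H\|]$ satisfies
\begin{equation}
  |\E_te^{i\nu t}|\le\big(N_0\sin(\nu h/2)\big)^{-k}\le(N_0h\nu/\pi)^{-k}\le2^{-k}.
\end{equation}
The Hermitian contraction $\bar B_s=\E_t\,e^{iHt}B_se^{-iHt}$ can be block-encoded in Hamiltonian time $4\pi k/\Delta$: each evolution is run in steps of length $h$, with step $a$ controlled on $t\ge ah$.
If $E_0$ is the ground energy, then $\bar B_s\ket{\psi}=\E_t\,e^{i(H-E_0)t}B_s\ket{\psi}$, and so
\begin{equation}\label{eq:filter}
  \big\|(\bar B_s-\langle B_s\rangle)\ket{\psi}\big\|\le2^{-k}.
\end{equation}

\emph{Exponentiation.}
We use one step of the method of Ref.~\cite{BCCKS}.
If $n$ is Poisson with mean $\lambda$, then $\E_n(i\bar B_s)^n=\frac12e^{i\lambda\bar B_s}$ and $\Pr[n>k]\le2^{-k-1}\E_n2^n=2^{-k}$.
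Hence $k$ controlled uses of the encoding of $\bar B_s$ give a block encoding $W$ of
\begin{equation}
  G=\E_n(i\bar B_s)^{\min\{n,k\}},\qquad\big\|G-\tfrac12e^{i\lambda\bar B_s}\big\|\le2\cdot2^{-k}.
\end{equation}
Let $Z=\bm1-2\ket0\!\bra0$ act on the ancillas, and set $V_s=-WZW^\dagger ZW$.
Expanding the product shows that $V_s$ block-encodes $3G-4GG^\dagger G$.
This expression is $15$-Lipschitz on contractions and maps half of a unitary to that unitary.
It is thus within $30\cdot2^{-k}$ of $e^{i\lambda\bar B_s}$.
Since $\tau s\cdot\mu=\lambda\langle Y_s\rangle$ and $|e^{i\lambda a}-e^{i\lambda b}|\le|a-b|$ for real $a,b$, Eqs.~\eqref{eq:clip} and~\eqref{eq:filter} give
\begin{equation}
  \E_s\big|\bra{0,\psi}V_s\ket{0,\psi}-e^{i\tau s\cdot\mu}\big|
  \le30\cdot2^{-k}+\E_s\big\|(\bar B_s-\langle Y_s\rangle)\ket{\psi}\big\|\le34\cdot2^{-k}.
\end{equation}
Unit vectors satisfy $\|u-u'\|^2\le2|1-\braket{u|u'}|$, which proves Eq.~\eqref{eq:kick}.
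The encoding of $\bar B_s$ or its inverse is used $3k$ times, which proves the time bound.

\emph{Queries.}
If the $O_j$ are black boxes, we choose $g$ by uniform spectral amplification (Ref.~\cite{LC}; Theorem~30 in the arXiv version of Ref.~\cite{GSLW}).
That result provides, for $\gamma>1$ and $\zeta\in(0,1/2)$, a real polynomial $f$ with $|f|\le1$ on $[-1,1]$ and $|f(x)-\gamma x|\le\zeta$ for $|\gamma x|\le1/2$.
It also block-encodes $f(X)$, for Hermitian $X$, with $\cO(\gamma\log(\gamma/\zeta))$ uses of a block encoding of $X$ and its inverse.
Take $X=A_s/M$, an average that costs one query to each $O_j$, together with $\gamma=M\tau/\lambda$, $\zeta=2^{-k}$ and $g(y)=f(y/\gamma)$ on $[-\gamma,\gamma]$.
If $\gamma\le1$, simply rescale $X$.
\end{proof}

\subsection{Catalytic parallel readout}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
We achieve any leakage $\xi\in(0,1)$ with $k=\lceil C_0\log(2MP/\varepsilon\xi)\rceil$, where $C_0$ is a large constant.
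The theorem is the case $\xi=\delta^2$.
Let $J=\lceil\log_2(2/\varepsilon)\rceil$, and for $\ell=0,\dots,J$ put
\begin{equation}
  r_\ell=\big\lceil5\cdot2^\ell\,\Gamma\sqrt k/P\big\rceil,\qquad
  \tau_\ell=\frac{2^\ell}{2Pr_\ell}\le\frac1{10\Gamma\sqrt k}.
\end{equation}
A run at level $\ell$ starts from $M$ GHZ states shared by the $P$ devices.
Identifying the bits $0,1$ with the signs $-1,+1$, their joint state is $2^{-M/2}\sum_s\ket s^{\otimes P}$.
All devices, in parallel, apply the kick of Lemma~\ref{lem:kick} with $\tau=\tau_\ell$ a total of $r_\ell$ times.

Suppose first that each kick is exactly the phase $e^{i\tau_\ell s\cdot\mu}$.
The copies are then untouched, and up to a global phase the probes end in the state
\begin{equation}
  \bigotimes_{j=1}^M\frac{\ket0^{\otimes P}+e^{i2^\ell\mu_j}\ket1^{\otimes P}}{\sqrt2}.
\end{equation}
On the $j$th factor, the Pauli products $\sigma_x^{\otimes P}$ and $\sigma_y\otimes\sigma_x^{\otimes(P-1)}$ have means $\cos(2^\ell\mu_j)$ and $\sin(2^\ell\mu_j)$.
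Both can be measured qubit by qubit.
Perform $k$ runs for each of the two settings at each level.
By Hoeffding's inequality, all sample means are accurate to $1/3$, except with probability $4M(J+1)e^{-k/18}$.
In that case we obtain complex numbers $u_{j\ell}$ within $1/2$ of $e^{i2^\ell\mu_j}$.

Output any $\hat\mu_j\in[-1,1]$ such that $|e^{i2^\ell\hat\mu_j}-u_{j\ell}|\le1/2$ for all $\ell$, or $0$ if there is none.
When the sample means are accurate, $\mu_j$ itself qualifies, and $x=\hat\mu_j-\mu_j$ satisfies $|e^{i2^\ell x}-1|\le1$ for all $\ell$.
Thus $|2^\ell x|\le\pi$ implies $|2^\ell x|\le\pi/3$.
Induction from $|x|\le2$ gives $|x|\le2^{-J}\pi/3\le\varepsilon$.

Now replace the exact kicks by the actual ones, one at a time, starting from the last.
Each replaced kick acts on a state of the exact protocol, in which $s$ is uniform and the copy is $\ket{\psi}$.
By Eq.~\eqref{eq:kick}, each replacement moves the final state by at most $9\cdot2^{-k/2}$.
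There are $N=2kP\sum_\ell r_\ell=\cO(k^{3/2}\sqrt M/\varepsilon+kPJ)$ kicks, so the leakage is at most
\begin{equation}
  \big(4M(J+1)e^{-k/18}\big)^{1/2}+9N\,2^{-k/2}\le\xi .
\end{equation}

The elapsed time is $2k\sum_\ell r_\ell\cdot\cO(k^2/\Delta)$, which gives Eq.~\eqref{eq:readout}.
The protocol uses $2k(J+1)M$ GHZ states.
Each device queries each $O_j$ a total of $\sum_\ell\tO(r_\ell(M\tau_\ell+1))=\tO(M/(P\varepsilon)+1)$ times.
\end{proof}

\subsection{From readout to tomography}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tom}]
We call the readout $\lceil\log_2d\rceil+1$ times.
Assume for now that all its estimates are accurate.

\emph{Finding a vector with constant overlap.}
We maintain a list of known orthonormal vectors, initially the computational basis.
The \emph{weight} of a vector $\ket u$ is $|\braket{u|\psi}|^2$, so the total weight starts at one.
In each round, group the vectors into pairs, keeping any unpaired vector as it is.
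For each pair, take the three Pauli operators on the plane it spans, extended by zero.
The planes are orthogonal, so one call with $\Gamma=\sqrt3$ estimates all these observables to error $\varepsilon=1/(3d)$.

Let $\bm b\in\mathbb R^3$ be the true expectation values for one pair, and let $\hat{\bm b}$ be the estimates.
The compression of $\ket{\psi}\!\bra{\psi}$ to the plane has rank at most one.
It therefore equals $(|\bm b|\bm1+\bm b\cdot\bm\sigma)/2$, and the pair has weight $|\bm b|$.
Replace the pair by the unit vector in its plane with Bloch vector $\bm n=\hat{\bm b}/|\hat{\bm b}|$, chosen arbitrarily if $\hat{\bm b}=0$.
Since $\bm n\cdot\bm b\ge|\bm b|-2|\hat{\bm b}-\bm b|$, the new vector has weight
\begin{equation}
  \tfrac12\big(|\bm b|+\bm n\cdot\bm b\big)\ge|\bm b|-\sqrt3\,\varepsilon .
\end{equation}
After $\lceil\log_2d\rceil$ rounds and $d-1$ replacements, one vector $\ket{\phi}$ remains.
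Its weight is at least $1-\sqrt3\,d\varepsilon>1/4$.

\emph{Reading out the state.}
The vector $y=\ket{\psi}\!\braket{\psi|\phi}$ has norm at least $1/2$.
Its coordinates are $y_j=\langle N_j\rangle$, where $N_j=\ket{\phi}\!\bra j$.
Their real and imaginary parts are the expectation values of $(N_j+N_j^\dagger)/2$ and $(N_j-N_j^\dagger)/2i$.
The squares of these $2d$ observables sum to $(d\ket{\phi}\!\bra{\phi}+\bm1)/2\le d\bm1$.
One call with $\Gamma=\sqrt d$ and $\varepsilon=\eta/(3\sqrt d)$ thus gives $\hat y$ with $\|\hat y-y\|<\eta/2\le\eta\|y\|$.
We output the pure state along $\hat y$.
Its trace distance from $\ket{\psi}$ is the sine of the angle between the two complex lines, which equals $\operatorname{dist}(y,\mathbb C\hat y)/\|y\|\le\eta$.

\emph{Cost and return.}
Whatever the earlier outcomes are, every call has $M\le2d$ and $\Gamma/\varepsilon=\cO(d/\eta)$.
Give each call fresh ancillas and leakage $\xi=\delta^2/(\lceil\log_2d\rceil+1)$.
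In the analysis, project after each call onto intact copies and accurate estimates.
Different earlier records are orthogonal, so each projection moves the state by at most $\xi$.
The total leakage is therefore at most $\delta^2$.
Adding the costs of the calls gives Eq.~\eqref{eq:tomup} and the number of GHZ states.
\end{proof}

\end{document}
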